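\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{\sc\Large A Short Proof of the Oracle Property\\
for Penalized Quasi-Likelihood Estimators\\
with Parameters on the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Nielsen and Rahbek (2023) on sparsity and asymptotic normality of penalized quasi-likelihood estimators under non-negativity constraints. The proof expands the gradient once and tests it in two feasible directions. It needs no preliminary consistency theorem, since a single inequality yields the rate, local maximality and the limit law. The original statement omits some conditions that its proof uses. We state them, and show by counterexamples that the theorem is false without them. They hold automatically for the SCAD and hard threshold penalties.
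\end{abstract}

\section{Introduction}

This paper is about the main theorem of Nielsen and Rahbek (2023, Theorem 2), henceforth NR. The theorem concerns penalized quasi-likelihood estimation from possibly dependent data, when part of the parameter must be non-negative. It says that the zero coefficients are estimated as exactly zero with probability approaching one, and that the estimators of the other coefficients are asymptotically Gaussian. It thus carries the oracle property of Fan and Li (2001) to the boundary, where the unpenalized estimator has the non-standard limit of Andrews (1999). See Wong, Goldberg and Fine (2016) for a related result on the adaptive LASSO.

The proofs of such results known to us take one of three routes. Fan and Li (2001) and NR first obtain a rate by bounding the criterion on a sphere. They then prove a sparsity lemma by a second expansion, and derive the limit law from a third. Fan and Lv (2011) and Gauss and Nagler (2026), who allow growing dimension, solve the problem with the true zeros imposed. They establish its rate and limit law, and verify that the solution also solves the full problem. Knight and Fu (2000) and, on the boundary, Yoshida and Yoshida (2022) use weak convergence of the localized criterion. This requires tightness and an argmax theorem, and exact zeros need a further argument.

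Here we maximize the criterion over a small convex set and make two observations. Lowering a coefficient whose true value is zero increases the criterion, so that coefficient is estimated as zero. Moving the other coefficients towards an explicit point $\delta^{*}$, one Newton step from the true value, cannot increase the criterion, and this forces them to within $o_p(n^{-1/2})$ of $\delta^{*}$. Everything else is read off from the formula for $\delta^{*}$. There is no separate rate argument, restricted estimator, second-order optimality condition or argmax theorem.

The ingredients have precedents. The first observation is the sign argument of Fan and Li (2001, Lemma 1), used here before any rate is known. Loh and Wainwright (2015) obtain error bounds by testing the first-order inequality at the true value. We test it at $\delta^{*}$ instead, which gives the limit law as well. Comparison with the maximizer of a quadratic approximation is classical, see Pollard (1985) and Andrews (1999). Lee, Bhattacharya and Subba Rao (2026) take such an approximation as given and use feasible directions to study the unpenalized boundary problem. Neighborhoods slightly wider than the rate also appear in Gauss and Nagler (2026).

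One qualification is needed. Read literally, the statement in NR is false, as it admits the LASSO and constrains the penalty only pointwise. We prove it under the conditions that the proof in NR uses, and we need one of them only for the assertion about \emph{all} $\sqrt n$-consistent local maximizers. The corollary of NR for the SCAD and hard threshold penalties follows with no added condition.

Section \ref{sec:setting} fixes notation, Section \ref{sec:results} states the results, and Section \ref{sec:examples} gives the counterexamples. The proofs are in Appendix \ref{app}.

\section{Setting\label{sec:setting}}

Let $L_n(\theta)$ be a quasi-log-likelihood based on $n$ observations. The parameter $\theta=(\gamma',\beta')'$ has fixed dimension $d=d_\gamma+d_\beta$ and ranges over $\Theta=\Theta_\gamma\times[0,\beta_U]^{d_\beta}$, with $\Theta_\gamma\subset\mathbb R^{d_\gamma}$ compact. The penalized criterion is
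\[
Q_n(\theta)=L_n(\theta)-n\sum\nolimits_{j=1}^{d_\beta}p(\beta_j;\lambda),
\]
where $\lambda=\lambda_n>0$ is non-random and $p(\cdot\,;\lambda)$ is continuous, non-negative and zero at the origin. We write $\dot p_n(b)$ and $\ddot p_n(b)$ for the first two derivatives of $p(b;\lambda_n)$ in $b$. They need exist only where the conditions below refer to them. The standard examples are
\begin{align*}
\text{LASSO:}\quad &\dot p_n(b)=\lambda,\\
\text{hard threshold:}\quad &\dot p_n(b)=2(\lambda-b)^{+},\\
\text{SCAD:}\quad &\dot p_n(b)=\min\{\lambda,(a\lambda-b)^{+}/(a-1)\},\quad a>2.
\end{align*}

We abbreviate ``with probability approaching one'' to w.p.a.1. An estimator $\hat\theta$ is a \emph{$\sqrt n$-consistent local maximizer} if $\hat\theta-\theta_0=O_p(n^{-1/2})$, with $\theta_0$ the true value, and w.p.a.1 it is a local maximizer of $Q_n$ on $\Theta$. As in NR, the assumptions are local and the results concern local maximizers.

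\section{Theoretical Results\label{sec:results}}

The first three assumptions are those of NR.

\begin{assumption}[True value]\label{a1}
$\gamma_0\in\interior\Theta_\gamma$. The first $d_N$ entries of $\beta_0$ lie in $(0,\beta_U)$, and the last $d_Z=d_\beta-d_N$ are zero.
\end{assumption}

Split $\beta$ into $\beta^N$ and $\beta^Z$ accordingly. Put $\delta=(\gamma',\beta^{N\prime})'=K\theta$, where $K=(I,0)$, and write $\theta=(\delta,\beta^Z)$ for short.

\begin{assumption}[Likelihood]\label{a2}
$L_n$ is three times continuously differentiable on a neighborhood $\mathcal N$ of $\theta_0$ in $\Theta$, with one-sided derivatives at the boundary. With $S_n=\partial L_n(\theta_0)/\partial\theta$ and $I_n=-\partial^2L_n(\theta_0)/\partial\theta\partial\theta'$,
\begin{gather}
n^{-1/2}S_n\overset{d}{\to}N(0,\Omega_S),\quad\Omega_S>0,\tag{R.1}\\
n^{-1}I_n\overset{p}{\to}\Omega_I>0,\tag{R.2}\\
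\max_{i,j,k}\sup_{\theta\in\mathcal N}\left|n^{-1}\frac{\partial^3L_n(\theta)}{\partial\theta_i\partial\theta_j\partial\theta_k}\right|\le c_n\overset{p}{\to}c<\infty.\tag{R.3}
\end{gather}
\end{assumption}

\begin{assumption}[Penalty]\label{a3}
(i) $\ddot p_n(\beta_{0,j})\to0$ for $j\le d_N$.\\
(ii) $\liminf_{n\to\infty}\liminf_{b\downarrow0}\lambda^{-1}\dot p_n(b)>0$.
\end{assumption}

The proof in NR also expands $\dot p_n$ around the non-zero true values. Since the penalty changes with $n$, this expansion does not follow from Assumption \ref{a3}, so we state it.

\begin{assumption}[Expansion of the penalty]\label{a4}
For $j\le d_N$ and every $C>0$, uniformly in $|t|\le Cn^{-1/2}$,
\begin{equation}
\dot p_n(\beta_{0,j}+t)=\dot p_n(\beta_{0,j})+\ddot p_n(\beta_{0,j})\,t+o(n^{-1/2}).\label{eq:pen}
\end{equation}
\end{assumption}

Similarly, the proof of Lemma 1 in NR applies the bound in Assumption \ref{a3}(ii) on all of $(0,Cn^{-1/2}]$. What is used there is
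\begin{equation}
\sqrt n\inf_{0<b\le Cn^{-1/2}}\dot p_n(b)\to\infty\quad\text{for every }C>0.\tag{U}
\end{equation}
We need (U) only in part (b) of the theorem. Finally, that lemma presupposes $\sqrt n$-consistency, and part (a) says exactly when this is available.

In the notation of NR, let $a_n=\max_{j\le d_N}|\dot p_n(\beta_{0,j})|$, with $a_n=0$ if $d_N=0$, and
\begin{align*}
\mathbf d&=\big(0_{1\times d_\gamma},\{\dot p_n(\beta_{0,j})\}_{j\le d_N}\big)', & \Omega_{I,\delta}&=K\Omega_IK',\\
\Sigma_\delta&=\diag\big(0_{1\times d_\gamma},\{\ddot p_n(\beta_{0,j})\}_{j\le d_N}\big), & \Omega_{S,\delta}&=K\Omega_SK'.
\end{align*}
Put $H_n=\Omega_{I,\delta}+\Sigma_\delta$ and $\Omega_\delta=H_n^{-1}\Omega_{S,\delta}H_n^{-1}$. As $\Omega_\delta$ depends on $n$, we state the limit law in standardized form.

\begin{theorem}[Sparsity and asymptotic distribution]\label{thm}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

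(a) A $\sqrt n$-consistent local maximizer exists if and only if $a_n=O(n^{-1/2})$. In that case there is one for which $\hat\beta^Z=0$ w.p.a.1 and
\begin{equation}
\Omega_\delta^{-1/2}\sqrt n\,\big[(\hat\delta-\delta_0)+(\Omega_{I,\delta}+\Sigma_\delta)^{-1}\mathbf d\big]\overset{d}{\to}N(0,I).\label{eq:limit}
\end{equation}

(b) Under (U), every $\sqrt n$-consistent local maximizer has these two properties.
\end{theorem}

The next result is Corollary 1 of NR.

\begin{corollary}[Oracle property]\label{cor}
Let $p$ be the SCAD or hard threshold penalty, let Assumptions \ref{a1} and \ref{a2} hold, and let $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Then $\sqrt n$-consistent local maximizers exist. Each of them satisfies $\hat\beta^Z=0$ w.p.a.1 and
\[
\sqrt n(\hat\delta-\delta_0)\overset{d}{\to}N\big(0,\Omega_{I,\delta}^{-1}\Omega_{S,\delta}\Omega_{I,\delta}^{-1}\big).
\]
\end{corollary}

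\section{Counterexamples\label{sec:examples}}

We show that none of the conditions made explicit above can be dropped. The proofs in the appendix do not use this section. Throughout, $\theta=\beta$, the $x_t$ are i.i.d.\ $N(\beta_0,W^{-1})$ with sample mean $\bar x$, and
\[
L_n(\beta)=-\tfrac12\sum\nolimits_{t=1}^n(x_t-\beta)'W(x_t-\beta).
\]
Then $n^{-1}\partial L_n/\partial\beta=W(\bar x-\beta)$, and Assumption \ref{a2} holds with $\Omega_S=\Omega_I=W$. Except in Example \ref{ex:bias}, we take $\beta_U=2$ and $\lambda=n^{-1/4}$.

\begin{example}[Sparsity without $a_n=O(n^{-1/2})$]\upshape
The LASSO satisfies Assumptions \ref{a3} and \ref{a4} and (U), with $a_n=\lambda$. Take $\beta_0=(1,0)'$ and $W=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$. The entries of $g=W(\bar x-\beta)$ satisfy $g_2-2g_1=\bar x_2-\beta_2$. At a local maximizer with $0<\beta_1<2$ and $\beta_2=0$ we have $g_1=\lambda$ and $g_2\le\lambda$, so $\bar x_2\le-\lambda$. The probability of this tends to zero, and no consistent local maximizer is sparse. This is the familiar failure of the irrepresentable condition of Zhao and Yu (2006).
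\end{example}

\begin{example}[The limit law without $a_n=O(n^{-1/2})$]\label{ex:bias}\upshape
Take any penalty satisfying Assumption \ref{a3} for which $a_n\to0$, $\sqrt na_n$ is unbounded, and $\dot p_n$ is Lipschitz, uniformly in $n$, on a fixed neighborhood of each non-zero $\beta_{0,j}$. Work along a subsequence on which $\sqrt na_n\to\infty$ and $a_n=|\dot p_n(\beta_{0,j})|$ for a fixed $j$. Let $W=I$ and $\tau_n=(\sqrt na_n)^{-1/2}$, with $\tau_n=0$ off the subsequence. Both $L_n$ and $(1+\tau_n)L_n$ satisfy Assumption \ref{a2} with $\Omega_S=\Omega_I=I$.

Suppose that both penalized criteria had local maximizers obeying \eqref{eq:limit}, with $j$th entries $b$ and $\tilde b$. Then both entries are consistent, $\tilde b-b=O_p(n^{-1/2})$, and $|\bar x_j-\tilde b|=a_n(1+o_p(1))$. Subtracting the two first-order conditions gives
\[
\tau_n(\bar x_j-\tilde b)=(\tilde b-b)+\dot p_n(\tilde b)-\dot p_n(b)=O_p(n^{-1/2}).
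\]
This contradicts $\sqrt n\tau_na_n\to\infty$. So for every such penalty, \eqref{eq:limit} fails for some quasi-likelihood satisfying Assumption \ref{a2}.
\end{example}

\begin{example}[Without Assumption \ref{a4}]\upshape
Let $d=1$, $W=1$, $\beta_0=1$ and
\[
\dot p_n(b)=\lambda\,\frac{(b-1)^2}{(b-1)^2+\lambda^8}.
\]
Then $\dot p_n(1)=\ddot p_n(1)=0$, and Assumption \ref{a3} and (U) hold. If a local maximizer obeyed \eqref{eq:limit}, then $\sqrt n(\hat\beta-1)\overset{d}{\to}N(0,1)$. As $\lambda^8=n^{-2}$, this gives $\dot p_n(\hat\beta)=\lambda(1+o_p(1))$. But the first-order condition gives $\dot p_n(\hat\beta)=\bar x-\hat\beta=o_p(\lambda)$.
\end{example}

\begin{example}[Part (b) without (U)]\upshape
Let $d=1$, $W=1$, $\beta_0=0$ and $\dot p_n(b)=\lambda(1-b/\lambda^4)^{+}$. Assumptions \ref{a1}--\ref{a4} hold, and the penalty is flat beyond $1/n$. Hence $\hat\beta=\bar x\,\mathbb I(1/n<\bar x<2)$ is a $\sqrt n$-consistent local maximizer. It is positive with probability tending to $1/2$.
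\end{example}

\appendix

\section{Proofs\label{app}}

\subsection{Proof of Theorem \ref{thm}}

\emph{The set.} Fix $C$ and let $r_n=Cn^{-1/2}$. Near $\theta_0$ the set $\Theta$ is convex, so Taylor's formula gives
\begin{equation}
n^{-1}\partial L_n(\theta)/\partial\theta=n^{-1}S_n-\Omega_I(\theta-\theta_0)+o_p(n^{-1/2}),\label{eq:score}
\end{equation}
uniformly over $\|\delta-\delta_0\|\le r_n$ and $\beta^Z\in[0,r_n]^{d_Z}$. Indeed, the remainder is $O(\|n^{-1}I_n-\Omega_I\|r_n+c_nr_n^2)$, and (R.2) and (R.3) apply. Moreover, \eqref{eq:pen} holds uniformly over $|t|\le r_n$, and $r_n/\lambda\to0$.

These three statements hold for each fixed $C$, so they still hold for some non-random $C=C_n\to\infty$.\footnote{This is the usual diagonal argument. Let $X_n(C)$ be the sum of $r_n/\lambda$ and $\sqrt n$ times the suprema of the norms of the remainders. Choose $n_1<n_2<\cdots$ with $P(X_n(k)>1/k)\le1/k$ for $n\ge n_k$, and put $C_n=k$ for $n_k\le n<n_{k+1}$. Then $X_n(C_n)\overset{p}{\to}0$.} From now on $r_n=C_nn^{-1/2}$. By Assumption \ref{a3}(ii) and $r_n=o(\lambda)$, we can choose $s_n\in(0,r_n]$ so small that
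\begin{equation}
r_n^{-1}\inf_{0<b\le s_n}\dot p_n(b)\to\infty.\label{eq:slope}
\end{equation}
For large $n$, the set
\[
B_n=\big\{(\delta,\beta^Z):\|\delta-\delta_0\|\le r_n,\ \beta^Z\in[0,s_n]^{d_Z}\big\}
\]
is a compact convex subset of $\mathcal N$. Suppose that $a_n=O(n^{-1/2})$, and let $\hat\theta$ be any estimator that w.p.a.1 is a local maximizer of $Q_n$ restricted to $B_n$. One exists, because a random continuous function on a compact set has a measurable maximizer (Jennrich, 1969, Lemma 2).

\medskip
\emph{First direction: towards the boundary.} By \eqref{eq:score} and (R.1), $n^{-1}\partial L_n/\partial\theta=O_p(r_n)$ uniformly on $B_n$. Hence, by \eqref{eq:slope}, w.p.a.1 we have $\partial Q_n/\partial\beta^Z_j<0$ at every point of $B_n$ with $\beta^Z_j>0$. Lowering such a coordinate stays in $B_n$ and increases $Q_n$. So $\hat\beta^Z=0$ w.p.a.1.

\medskip
\emph{Second direction: towards the Newton point.} By Assumption \ref{a3}(i), $H_n\to\Omega_{I,\delta}>0$, so the eigenvalues of $H_n$ eventually exceed some $\kappa>0$. Define
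\[
\delta^{*}=\delta_0+H_n^{-1}(n^{-1}KS_n-\mathbf d),\qquad h=\delta^{*}-\hat\delta.
\]
As $\delta^{*}-\delta_0=O_p(n^{-1/2})=o_p(r_n)$, the segment from $\hat\theta=(\hat\delta,0)$ to $(\delta^{*},0)$ lies in $B_n$ w.p.a.1. By \eqref{eq:pen} and \eqref{eq:score},
\[
n^{-1}\partial Q_n(\hat\theta)/\partial\delta=n^{-1}KS_n-\mathbf d-H_n(\hat\delta-\delta_0)+e_n=H_nh+e_n,
\]
with $e_n=o_p(n^{-1/2})$. The derivative of $Q_n$ at $\hat\theta$ along the segment cannot be positive. Thus, w.p.a.1,
\[
0\ \ge\ h'(H_nh+e_n)\ \ge\ \kappa\|h\|^2-\|e_n\|\,\|h\|,
\]
and so $\hat\delta=\delta^{*}+o_p(n^{-1/2})$.

\medskip
\emph{Part (a).} By the definition of $\delta^{*}$,
\[
\sqrt n\,[(\hat\delta-\delta_0)+H_n^{-1}\mathbf d]=H_n^{-1}Kn^{-1/2}S_n+o_p(1).
\]
With (R.1), this gives \eqref{eq:limit} and $\hat\theta-\theta_0=O_p(n^{-1/2})$. In particular, w.p.a.1 $\|\hat\delta-\delta_0\|<r_n$ and $\hat\beta^Z=0$. Then $B_n$ is a neighborhood of $\hat\theta$ in $\Theta$, so $\hat\theta$ is a local maximizer on $\Theta$.

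Conversely, any $\sqrt n$-consistent local maximizer has $\hat\delta$ in the interior w.p.a.1, and then $\partial Q_n(\hat\theta)/\partial\delta=0$. The expansions \eqref{eq:pen} and \eqref{eq:score}, which did not use the bound on $a_n$, give $\mathbf d=O_p(n^{-1/2})$. As $\mathbf d$ is non-random, $a_n=O(n^{-1/2})$.

\medskip
\emph{Part (b).} Condition (U) says that \eqref{eq:slope} holds with $s_n=r_n=Cn^{-1/2}$ for each fixed $C$. Including this among the statements used to choose $C_n$, we may take $s_n=r_n$. Any $\sqrt n$-consistent local maximizer then lies in $B_n$ w.p.a.1, and $a_n=O(n^{-1/2})$ by (a). So the argument above applies to it. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

For large $n$, both penalties are constant on a fixed neighborhood of each non-zero $\beta_{0,j}$. Hence $a_n=0$, $\mathbf d=0$ and $\Sigma_\delta=0$, and Assumptions \ref{a3}(i) and \ref{a4} hold. Both penalties have $\dot p_n\ge\lambda$ on $(0,\lambda/2]$, which eventually contains $(0,Cn^{-1/2}]$. This gives Assumption \ref{a3}(ii) and (U), and Theorem \ref{thm} applies. \hfill$\square$

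\begin{remark}\upshape
Theorem 1 of NR, which we have not used, gives a local maximizer at rate $\alpha_n=n^{-1/2}+a_n$ without Assumption \ref{a3}(ii) or a lower bound on $\lambda$. For completeness we recall the classical argument. Suppose that $\alpha_n\to0$ and that Assumption \ref{a4} holds with $\alpha_n$ in place of $n^{-1/2}$. The same replacement is valid in \eqref{eq:score}, and as above both expansions extend to some radius $r_n\to0$ with $r_n/\alpha_n\to\infty$. Let $\theta_0+u$ maximize $Q_n$ over $\{\theta\in\Theta:\|\theta-\theta_0\|\le r_n\}$. Integrate the expansions from $\theta_0$ to $\theta_0+u$ and drop the non-negative penalty on $\beta^Z$. For some $\kappa_1>0$, this gives
\[
0\le n^{-1}[Q_n(\theta_0+u)-Q_n(\theta_0)]\le O_p(\alpha_n)\|u\|-\kappa_1\|u\|^2.
\]
So $u=O_p(\alpha_n)=o_p(r_n)$, and w.p.a.1 $\theta_0+u$ is a local maximizer on $\Theta$.
\end{remark}

\section*{References}

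\begin{description}
\item \textsc{Andrews, D.W.K.} (1999): ``Estimation when a Parameter is on a Boundary'', \emph{Econometrica}, 67(6), 1341--1383.

\item \textsc{Fan, J. and R. Li} (2001): ``Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties'', \emph{Journal of the American Statistical Association}, 96(456), 1348--1360.

\item \textsc{Fan, J. and J. Lv} (2011): ``Nonconcave Penalized Likelihood with NP-Dimensionality'', \emph{IEEE Transactions on Information Theory}, 57(8), 5467--5484.

\item \textsc{Gauss, J. and T. Nagler} (2026): ``Asymptotics for Estimating a Diverging Number of Parameters -- With and Without Sparsity'', \emph{arXiv:2411.17395}, version of August 2026.

\item \textsc{Jennrich, R.I.} (1969): ``Asymptotic Properties of Non-Linear Least Squares Estimators'', \emph{Annals of Mathematical Statistics}, 40(2), 633--643.

\item \textsc{Knight, K. and W. Fu} (2000): ``Asymptotics for Lasso-Type Estimators'', \emph{Annals of Statistics}, 28(5), 1356--1378.

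\item \textsc{Lee, J., A. Bhattacharya and S. Subba Rao} (2026): ``Statistical Inference for Boundary Constrained Parameters'', \emph{arXiv:2610.33321}.

\item \textsc{Loh, P.-L. and M.J. Wainwright} (2015): ``Regularized M-estimators with Nonconvexity: Statistical and Algorithmic Theory for Local Optima'', \emph{Journal of Machine Learning Research}, 16, 559--616.

\item \textsc{Nielsen, H.B. and A. Rahbek} (2023): ``Penalized Quasi-likelihood Estimation and Model Selection in Time Series Models with Parameters on the Boundary'', \emph{arXiv:2302.02867}, version of February 2023.

\item \textsc{Pollard, D.} (1985): ``New Ways to Prove Central Limit Theorems'', \emph{Econometric Theory}, 1(3), 295--313.

\item \textsc{Wong, K.Y., Y. Goldberg and J.P. Fine} (2016): ``Oracle Estimation of Parametric Models under Boundary Constraints'', \emph{Biometrics}, 72(4), 1173--1183.

\item \textsc{Yoshida, J. and N. Yoshida} (2022): ``Quasi-maximum Likelihood Estimation and Penalized Estimation under Non-standard Conditions'', \emph{arXiv:2211.13871}.

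\item \textsc{Zhao, P. and B. Yu} (2006): ``On Model Selection Consistency of Lasso'', \emph{Journal of Machine Learning Research}, 7, 2541--2563.
\end{description}

\end{document}
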